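# The Sharp Error Exponent of Convex Ratio Models for Multiplicative Noise Removal

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convergence proof of Liu and Lu [Numer. Math. Theor. Meth. Appl., 15 (2022), pp. 125-140] needs both steps of their algorithm to be nonexpansive. They obtain this from the constraint $u\le 2f$, under which the Gamma fidelity is convex. We ask how accurate the method can become if this constraint is dropped and both steps are redesigned. The fidelity may be any convex function of the ratio $e^z/f$ with its only minimum at $1$, and the TV step may be any nonexpansive map, both chosen independently of the data. We consider $n\times n$ images with gray levels in $[1/4,1]$ and total variation at most $n$, under Gamma noise with $K\ge1$ looks. Up to logarithms, the worst-case mean squared error of $e^z$ at a fixed point is at least $n^{-2K/(2K+1)}$. For the tangent continuation of the Gamma fidelity and a large penalty parameter, the same bound holds for the output $u$. An explicit convex model attains the exponent. The original nonconvex model, with the box $[1/4,1]$ and suitable parameters, attains the minimax order $n^{-1}$ up to logarithms.

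**AMS subject classifications:** 68U10, 62G05, 47H09

**Key words:** Multiplicative noise, convex fidelity, nonexpansive operator, lower bound.

## 1. Introduction

A variational method restores an image by balancing a fidelity term against a regularization term. For additive Gaussian noise the likelihood gives a convex fidelity, and adding the total variation (TV) yields the Rudin-Osher-Fatemi model [12].

The situation is different for multiplicative noise. Here one observes $f=u^*\eta$, where $u^*$ is the true image and the entries of $\eta$ are independent with Gamma density

$$p(x)=\frac{K^K}{\Gamma(K)}x^{K-1}e^{-Kx},\qquad x>0 .$$

The model of Aubert and Aujol [1] (AA model) fits an image $v$ with the negative log-likelihood. Up to a constant, this is $\sum_j\rho_{AA}(v_j/f_j)$, where

$$\rho_{AA}(s)=\log s+1/s .$$

It depends only on the ratio of the two images, and it is convex only for $s\le2$. Shi and Osher [14] and Huang *et al.* [7] gain convexity by regularizing the logarithm of the image. Steidl and Teuber [15] use the I-divergence, which is not a function of the ratio alone. Dong and Zeng [4] (DZ model) keep both the image domain and the ratio form, and add $\alpha(\sqrt s-1)^2$ with $\alpha\ge2\sqrt6/9$.

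Liu and Lu [11] (LL model) also regularize in the image domain. With $v=e^z$, they minimize

$$\sum_j\rho_{AA}(v_j/f_j)+\alpha_1\|u-v\|^2+\alpha_2\|u\|_{TV},\qquad u\in\Omega, \tag{1.1}$$

by alternating a step $v=R(u)$ and a step $u=S(v)$. They prove that both steps are nonexpansive when $\Omega$ imposes $u\le2f$. This constraint leaves an error that does not decrease with the image size (see Section 2), and they omit it in most of their experiments. One could keep the proof and remove the constraint by making the fidelity convex beyond $s=2$, and then try to compensate with a better denoiser $S$.

Lower bounds for convex methods are known in other settings. Feng *et al.* [5] find the best convex loss for linear regression in fixed dimension, where the cost of convexity is a factor in the asymptotic variance. Celentano and Montanari [3] and Tan *et al.* [16] prove barriers for convex penalties in least squares regression with random designs. Polynomial losses are known for linear smoothers on TV classes [13] and for least squares under heavy-tailed errors [6]. On the positive side, TV denoising is nearly minimax for Gaussian noise [9, 13], and so are likelihood-based neural networks for speckle regression on certain smoothness classes [10]. We know of no earlier lower bound for speckle that is uniform over both fidelities and regularizers.

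In this paper we prove such a bound. Fix $K\ge1$, and measure the worst-case mean squared error over $n\times n$ images with values in $[1/4,1]$ and total variation at most $n$. Up to logarithmic factors, the results are as follows.

- For every convex ratio fidelity with its only minimum at $1$, every nonexpansive $S$ and every $\alpha_1$, the error of $v$ at a fixed point is at least $n^{-2K/(2K+1)}$. The bound also holds for unsplit models with any convex regularizer, under the usual qualification condition. This includes the DZ model (Theorem 3.1).
- If $\rho_{AA}$ is continued beyond $2$ by its tangent and $S$ is nonexpansive with values in $[0,1]^{n^2}$, the error of $u$ is at least $\min\{\sqrt{\alpha_1}/n,\ n^{-2K/(2K+1)}\}$ (Theorem 3.2).
- An explicit convex regularizer attains $n^{-2K/(2K+1)}$ (Theorem 4.1).
- With $\Omega=[1/4,1]^{n^2}$ and suitable parameters, every fixed point of the nonconvex LL algorithm attains the minimax order $n^{-1}$ (Theorem 4.2).

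For single-look images the two orders are $n^{-2/3}$ and $n^{-1}$. The fidelity, the regularizer and the parameters may depend on $n$ and $K$, but not on the data. The lower bounds do not cover logarithmic-domain models, the I-divergence, or data-dependent weights.

Section 2 defines the class of models. The lower bounds are proved in Section 3, and the two examples are given in Section 4.

## 2. The convex models and the alternating algorithm

We write $\ell=\log n$ and $x^\pm=\max\{\pm x,0\}$. The positive constants $c,C$ depend only on $K\ge1$, and $n\ge n_0(K)$ is assumed throughout. The norm $\|\cdot\|$ is Euclidean, and $\|\cdot\|_{TV}$ is the periodic isotropic discrete TV of [11].

The density $p$ is bounded. Its hazard rate is nondecreasing and at most $K$. With $q(x)=\mathbb P(\eta\ge x)$, we therefore have

$$e^{-Kt}q(x)\le q(x+t)\le q(t)q(x),\qquad x,t\ge0. \tag{2.1}$$

We also use

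$$cx^K\le\mathbb P(x/2\le\eta\le x)\le\mathbb P(\eta\le x)\le Cx^K,\qquad 0<x\le1. \tag{2.2}$$

An estimator is a measurable map $f\mapsto v(f)$. Its error is

$$\mathrm{MSE}_n(v)=\sup_{u^*\in\mathcal B_n}\frac1{n^2}\mathbb E\|v(u^*\eta)-u^*\|^2,\qquad \mathcal B_n=\{u^*\in[1/4,1]^{n^2}:\|u^*\|_{TV}\le n\}.$$

Every estimator satisfies

$$\mathrm{MSE}_n(v)\ge c/n. \tag{2.3}$$

Indeed, give the pixels of one row independent values $1/4$ or $1/2$ with equal probability, and set all other pixels to $1/2$. Such images lie in $\mathcal B_n$, and each of the $n$ pixels has Bayes error at least $c$.

An estimator with $u\le2f$ has error at least $\mathbb P(\eta\le1/4)/16$ for every $n$, as the image $u^*\equiv1/2$ shows.

**Definition 2.1 (Convex ratio fidelity).** *A convex ratio fidelity is a proper, convex, lower semicontinuous function $\rho:\mathbb R\to(-\infty,+\infty]$ that equals $+\infty$ on $(-\infty,0)$ and has $1$ as its only minimizer.*

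Examples are the DZ fidelity, the restriction of $\rho_{AA}$ to $(0,2]$, and the tangent continuation

$$\rho_0(s)=\begin{cases}\rho_{AA}(s),&0<s\le2,\\ \rho_{AA}(2)+(s-2)/4,&s>2.\end{cases}$$

For $\rho_0$ we put

$$\psi(v,f)=\partial_v\,\rho_0(v/f)=\begin{cases}(v-f)/v^2,&v\le2f,\\ 1/(4f),&v>2f,\end{cases}\qquad\text{so that}\quad -\frac f{v^2}\le\psi\le\frac1{4f}. \tag{2.4}$$

Given $\rho$, $\alpha_1>0$ and a nonexpansive map $S$ on $\mathbb R^{n^2}$, the LL algorithm takes the following form.

**Algorithm 2.1.** Starting from $u^{(0)}$, compute $v^{(k)}=R(u^{(k-1)})$ and $u^{(k)}=S(v^{(k)})$, where

$$R(u)=\operatorname*{argmin}_v\sum_j\rho(v_j/f_j)+\alpha_1\|u-v\|^2 .$$

The value $R(u)_j$ lies between $u_j$ and $f_j$. Hence, for $\rho=\rho_0$, the operator $R$ agrees with that of [11] on their box. A fixed point is a pair with $v=R(u)$ and $u=S(v)$. All statements about fixed points or minimizers refer to an arbitrary measurable selection.

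**Definition 2.2 (Monotone estimator).** *An estimator $v$, on any number of pixels, is monotone if there are a convex ratio fidelity $\rho$ and a map $f\mapsto a(f)$ such that, for all positive $f,f'$ and all $j$,*

$$f_ja_j(f)\in\partial\rho\big(v_j(f)/f_j\big),\qquad\langle a(f)-a(f'),\,v(f)-v(f')\rangle\le0. \tag{2.5}$$

We write $v,a$ for the values at $f$, and $v',a'$ for the values at $f'$.

**Proposition 2.1.** *The following estimators are monotone.*

1. *The component $v$ of a fixed point of Algorithm 2.1.*
2. *A minimizer of $\sum_j\rho(v_j/f_j)+J(v)$ with $J$ proper and convex, provided that $J$ is finite everywhere, or that $\rho$ is finite on $(0,\infty)$ and $J$ is finite at some positive vector.*

*Proof.* For (1), take $a=2\alpha_1(u-v)$. The inclusion is the optimality condition for $R$, and

$$\langle a-a',v-v'\rangle=2\alpha_1\big(\langle Sv-Sv',v-v'\rangle-\|v-v'\|^2\big)\le0 .$$

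For (2), the sum rule gives a subgradient $a$ of the fidelity with $-a\in\partial J(v)$, and $\partial J$ is monotone. $\square$

If $f_j=f'_j$, then $(a_j-a'_j)(v_j-v'_j)\ge0$ by convexity. Thus (2.5) localizes:

$$\sum_{j\in Q}(a_j-a_j')(v_j-v_j')\le0\qquad\text{if } f=f'\text{ outside }Q. \tag{2.6}$$

## 3. Lower bounds for the convex models

The idea of the proof is as follows. By convexity, a pixel with $f_j\le1/\tau$ pulls the estimate down with a force of order at least $\tau$. A regularizer that preserves dark $m\times m$ squares cannot resist a force much larger than $m^2$. It therefore either loses the squares, at cost $m/n$, or follows the dark pixels, at cost $m^{-2K}$.

The main difficulty is that $\rho$ may be arbitrarily steep to the left of $1$ and almost flat to the right. Lemma 3.2 shows that such a fidelity cannot recover slightly brighter squares.

We first reduce the problem to one square, by the standard averaging over a prior. The resulting local statement resembles the constrained risk inequalities of Brown and Low [2], but it comes from (2.6).

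Let $Q$ be an $m\times m$ square, put $M=m^2$, and fix the data outside $Q$. For $f\in(0,\infty)^Q$, let $v^Q(f)$ be twice the restriction to $Q$ of the estimate obtained with data $f/2$ on $Q$. Put

$$e(t)=M^{-1}\,\mathbb E\|v^Q(t\eta)-t\mathbf 1\|^2 .$$

If $v$ is monotone, then (2.6) shows that $v^Q$ is monotone, with the same $\rho$ and with $a$ divided by $2$.

**Lemma 3.1.** *Let $v$ be any estimator, $1\le m\le n/2$ and $0<h\le1/2$. One can choose $Q$ and the data outside $Q$ so that*

$$e(1)+\frac mn\big(e(1/2)+e(1+h)\big)\le48\,\mathrm{MSE}_n(v).$$

*Proof.* Let $k=\lfloor n/m\rfloor$ and take a $k\times k$ array of disjoint squares. Start from the constant image $1/2$. Independently in each row of the array, choose a square uniformly and give it the value $1/2$, $1/4$ or $(1+h)/2$, each with probability $1/3$. The total variation is at most $k\cdot4m\cdot\frac14\le n$, so the image lies in $\mathcal B_n$.

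Fix a square $Q$. Consider the events that its row is unchanged, that $Q$ is darkened, and that $Q$ is brightened. They have probabilities $1/3$, $1/(3k)$ and $1/(3k)$. Conditionally on each of them, the data outside $Q$ have the same law and are independent of the noise in $Q$. Hence

$$n^2\,\mathrm{MSE}_n(v)\ge\frac M{12}\sum_Q\mathbb E\Big[e(1)+\frac{e(1/2)+e(1+h)}k\Big],$$

where the expectation is over the outside data. Now use $k^2M\ge n^2/4$ and $1/k\ge m/n$. $\square$

Until Theorem 3.1 we use the parameters

$$m=\lceil n^{1/(2K+1)}\ell^{-3}\rceil,\qquad h=\ell^{-1},\qquad\delta=\ell^{-5},\qquad\tau=M\ell^5,\qquad x_0=(M\ell)^{-1}.$$

Define $X$ by $q(X)=1/M$. Then $2\le X\le C\ell$ by (2.1). Let $v$ now denote a monotone estimator on $M$ pixels. We shall derive a contradiction from

$$e(1/2)\le\ell^{-14},\qquad e(1+h)\le\ell^{-14},\qquad e(1)\le\tau^{-K}\ell^{-11}. \tag{3.1}$$

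**Bounds on the subgradients.** Let $\gamma$ be the right derivative of $\rho$, extended by $-\infty$ to the left of its domain and by $+\infty$ to the right. Put

$$W(x)=\gamma(1/x)^-,\qquad G=\gamma(3/x_0)>0 .$$

The function $W$ is nondecreasing and vanishes on $(0,1]$. At every pixel we have $v_j\ge0$. Moreover, $v_j>f_j$ implies $a_j>0$, and $v_j<f_j$ implies $a_j<0$. Monotonicity of $\partial\rho$ gives

$$f_ja_j^-\ge W(x)\ \text{ if }f_j\ge xv_j,\qquad v_ja_j^-\le f_ja_j^-\le W(x)\ \text{ if }f_j<xv_j, \tag{3.2}$$

$$f_ja_j\le G\ \text{ if }v_j\le3f_j/x_0,\qquad f_ja_j\ge G\ \text{ if }v_j>3f_j/x_0. \tag{3.3}$$

Under (3.1), both $G$ and $W((1+2h)X)$ are finite. Indeed, some data vector has a pixel with $f_j\le1/\tau$ and $v_j\ge1/2$, since otherwise $e(1)\ge c\tau^{-K}$. Then (3.3) bounds $G$. Similarly, some data vector has a pixel with $f_j\ge(1+3h)X$ and $v_j\le1+\delta$, since otherwise $e(1)\ge c\delta^2/M$ by (2.1). Then (3.2) bounds $W((1+2h)X)$. We can thus define

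$$V(x)=W\big(\min\{x,(1+2h)X\}\big),\qquad\omega=\mathbb E\,V\big((1+2h)\eta_1\big)<\infty .$$

**Truncated noise.** Let the variables $\xi_j$ be independent of each other and of $\eta$, with the law of $\eta_1$ conditioned on $[x_0,1/2]$. Put

$$\zeta_j=\begin{cases}\eta_j,&1/2<\eta_j\le X,\\ \xi_j,&\text{otherwise}.\end{cases}$$

Let $\zeta^{(j)}$ be $\zeta$ with its $j$th entry replaced by $\xi_j$. This vector is independent of $\eta_j$.

Each $\zeta_j$ lies in $[x_0,X]$ and has density at most $(1+C/M)p$. Consequently, the laws of the vectors $\zeta$ and $\zeta^{(j)}$ are at most $C$ times the law of $\eta$. Since $p$ is bounded, $\mathbb E\zeta_j^{-1}$ and $\mathbb E[\eta_j^{-1};\eta_j\ge x_0]$ are at most $C\ell$.

**Lemma 3.2.** *If (3.1) holds, then $\omega\le C\ell^4G$.*

*Proof.* Compare the data $f=\eta$ and $f'=(1+h)\zeta$, and put $d_j=v_j'-v_j$. By (2.5),

$$\sum_j\big(a_j^--(a_j')^-\big)d_j\le\sum_j\big(a_j^+-(a_j')^+\big)d_j. \tag{3.4}$$

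*Step 1: a good event.* Let $\tilde v_j,\tilde a_j$ be the values at pixel $j$ for the data $(1+h)\zeta^{(j)}$. The event $B_j=\{\tilde v_j<1+h-\delta\}$ is independent of $\eta_j$, and

$$\sum_j\mathbb P(B_j)\le CM\delta^{-2}e(1+h)\le CM\ell^{-4}. \tag{3.5}$$

Outside $B_j$ we have $\tilde v_j>(1+h)\xi_j$, so $\tilde a_j>0$. By (2.6) for the single pixel $j$, the inequality $v_j'<\tilde v_j$ implies $a_j'\ge\tilde a_j$. Hence

$$\text{outside }B_j,\qquad a_j'<0\ \Longrightarrow\ v_j'\ge1+h-\delta. \tag{3.6}$$

Let $A$ be the event that $|v_j-1|\le\delta$ and $\eta_j\ge x_0$ for all $j$, and that $B_j$ fails for every $j$ with $\eta_j>X$. Then

$$\mathbb P(A^c)\le M\delta^{-2}e(1)+CMx_0^K+M^{-1}\sum_j\mathbb P(B_j)\le C/\ell .$$

*Step 2: the right side of (3.4).* On $A$, consider the two signs of $d_j$ and apply (3.3). The $j$th term is at most $G(v_j'/\eta_j+2/\zeta_j)$. If $\eta_j\le1/2$, then $v_j'=\tilde v_j$, and $\tilde v_j$ is independent of $\eta_j$. Therefore

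$$\mathbb E[v_j'/\eta_j;\ \eta_j\ge x_0]\le2\,\mathbb Ev_j'+C\ell\,\mathbb E\tilde v_j .$$

Both $\sum_j\mathbb Ev_j'$ and $\sum_j\mathbb E\tilde v_j$ are at most $CM$ by (3.1). On $A$, the right side of (3.4) is thus bounded by a nonnegative variable of mean at most $CGM\ell$.

*Step 3: the left side of (3.4).* Put

$$L_j=V((1-2\delta)\eta_j),\qquad U_j=V((1+2\delta)\eta_j),\qquad Z_j=V((1+2h)\eta_j).$$

We claim that on $A$,

$$\big(a_j^--(a_j')^-\big)d_j\ge\frac{h^2}4\frac{L_j}{\eta_j}-(U_j-L_j)-2Z_j\mathbf 1_{B_j}. \tag{3.7}$$

Note that $a_j^-\ge L_j/\eta_j$ by (3.2). There are three cases.

(i) Suppose that $B_j$ fails and $a_j'\ge0$. If $a_j\ge0$, the left side and $L_j$ both vanish. Otherwise $\eta_j\ge v_j>1/2$. For $\eta_j\le X$ we get $v_j'\ge f_j'=(1+h)\eta_j\ge(1+h)v_j$. For $\eta_j>X$ we get $v_j'=\tilde v_j\ge1+h-\delta$. In both cases $d_j\ge h/2$, and (3.7) follows.

(ii) Suppose that $B_j$ fails and $a_j'<0$. By (3.6), $1+h-\delta\le v_j'\le f_j'$. Thus $\zeta_j=\eta_j\le X$ and $h/2\le d_j\le f_j'$. Also $f_j'<(1+2\delta)\eta_jv_j'$, so (3.2) gives $(a_j')^-\le U_j/f_j'$. The left side of (3.7) is therefore at least

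$$\Big(\frac{L_j}{\eta_j}-\frac{U_j}{f_j'}\Big)d_j=\big(hL_j-(U_j-L_j)\big)\frac{d_j}{f_j'}\ge\frac{h^2}4\frac{L_j}{\eta_j}-(U_j-L_j).$$

(iii) Suppose that $B_j$ holds, so that $\eta_j\le X$. If $d_j\le0$, the left side is at least $-a_j^-v_j\ge-Z_j$. If $d_j>0$, it is at least $-(a_j')^-v_j'$. This is nonzero only if $1-\delta<v_j'\le f_j'$. In that case $\zeta_j=\eta_j$ and $f_j'<(1+2h)\eta_jv_j'$, so (3.2) again gives the bound $-Z_j$. Finally, $L_j/\eta_j\le Z_j$, because $L_j=0$ when $\eta_j\le1$. This proves (3.7).

*Step 4: expectations.* Except at countably many $x$, we have $V(x)=\int\mathbf 1_{\{x\ge y\}}\,d\mu(y)$ for a finite measure $\mu$ on $[1,(1+2h)X]$. Since $hX\le C$, (2.1) gives

$$cq(y)\le q(y/t)\le Cq(y),\qquad q(y)\ge c/M,$$

for $y$ in this interval and $|t-1|\le2h$. In particular, $\omega$ is comparable to $\int q\,d\mu$. By (2.1) again,

$$\mathbb E(U_j-L_j)=\int\Big[q\Big(\frac y{1+2\delta}\Big)-q\Big(\frac y{1-2\delta}\Big)\Big]d\mu(y)\le C\delta X\omega\le C\ell^{-4}\omega .$$

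Independence and (3.5) give $\sum_j\mathbb E[Z_j\mathbf 1_{B_j}]\le CM\ell^{-4}\omega$.

Let $N_y$ count the indices with $y'\le\eta_j\le y'+1$, where $y'=y/(1-2\delta)$. By (2.1), it is binomial with mean $\lambda_y\ge cMq(y)\ge c$. The Cauchy-Schwarz inequality gives

$$\mathbb E[N_y\mathbf 1_{A^c}]\le\big(\mathbb P(A^c)(\lambda_y+\lambda_y^2)\big)^{1/2}\le\lambda_y/2 .$$

Since $y'+1\le C\ell$, it follows that

$$\mathbb E\Big[\mathbf 1_A\sum_j\frac{L_j}{\eta_j}\Big]\ge\frac c\ell\int\mathbb E[N_y\mathbf 1_A]\,d\mu(y)\ge\frac{cM\omega}\ell .$$

Inserting these estimates into (3.4) and (3.7), we obtain

$$c\ell^{-3}M\omega\le C\ell^{-4}M\omega+CGM\ell .$$

For large $n$, the first term on the right is absorbed by the left side. $\square$

Next we compare one very dark pixel with a dark square.

**Lemma 3.3.** *If (3.1) holds, then $G\tau\le CM(\omega+G\ell)$.*

*Proof.* Choose a pixel $I$ uniformly. Obtain $f$ from $\zeta$ by replacing $\zeta_I$ with a variable distributed as $\eta_1$ conditioned on $(0,1/\tau]$. Let $f'=\zeta'/2$, where $\zeta'$ is a copy of $\zeta$. All these choices are independent.

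Exactly one entry of $f$ is at most $1/\tau$, because $1/\tau<x_0$. The law of $f$ is therefore at most $C\tau^K/M$ times the law of $\eta$. Hence

$$\mathbb P\big(\max_j|v_j-1|>\delta\big)\le C\tau^K\delta^{-2}e(1)\le C/\ell,\qquad\mathbb P(v_I'>3/4)\le Ce(1/2).$$

With probability at least $1/2$, neither event occurs. In that case put $d_j=v_j-v_j'$ and expand

$$(a_j-a_j')d_j=a_j^+d_j-a_j^-d_j-(a_j')^+d_j+(a_j')^-d_j .$$

Considering the sign of $d_j$, we get from (3.2) and (3.3) that

$$a_j^-d_j\le V((1+2h)\zeta_j),\qquad(a_j')^+d_j\le4G/\zeta_j',\qquad(a_j')^-d_j\ge-V(\zeta_j').$$

For $j\ne I$ we also have $a_j^+d_j\ge-Gv_j'/\zeta_j$. At the remaining pixel, $v_I>3f_I/x_0$, so $a_I\ge G\tau$, and $d_I\ge1/5$. Thus (2.5) gives

$$\frac{G\tau}5\le\sum_j\Big(V((1+2h)\zeta_j)+V(\zeta_j')+\frac{4G}{\zeta_j'}+\frac{Gv_j'}{\zeta_j}\Big)$$

with probability at least $1/2$. The right side is nonnegative. Since $v'$ is independent of $\zeta$ and $\sum_j\mathbb Ev_j'\le CM$, its mean is at most $CM(\omega+G\ell)$. $\square$

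The three lemmas now give the main result.

**Theorem 3.1.** *Let $K\ge1$ and $n\ge n_0(K)$. Every monotone estimator on $n\times n$ images, and in particular every estimator in Proposition 2.1, satisfies*

$$\mathrm{MSE}_n(v)\ge c\,n^{-2K/(2K+1)}(\log n)^{-17}.$$

*The constant $c>0$ depends only on $K$.*

*Proof.* Our parameters satisfy

$$m/n\ge n^{-2K/(2K+1)}\ell^{-3},\qquad\tau^{-K}\ge4^{-K}n^{-2K/(2K+1)}.$$

If the bound fails for a sufficiently small $c$, Lemma 3.1 gives a monotone estimator satisfying (3.1). Lemmas 3.2 and 3.3 then yield $GM\ell^5\le CGM\ell^4$. This is false for large $n$, because $0<G<\infty$. $\square$

Theorem 3.1 concerns the image $v=e^z$. It implies that the output $u$ can have a polynomially smaller error only if the mean squared gap between $u$ and $e^z$ obeys the same lower bound. For the fidelity $\rho_0$ we can bound the error of $u$ directly.

**Theorem 3.2.** *Let $K\ge1$, $n\ge n_0(K)$, $\rho=\rho_0$ and $\alpha_1>0$. Let $S$ be nonexpansive with values in $[0,1]^{n^2}$. The component $u$ of a fixed point of Algorithm 2.1 satisfies*

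$$\mathrm{MSE}_n(u)\ge\frac c{\log n}\min\Big\{\frac{\sqrt{\alpha_1}}n,\ n^{-2K/(2K+1)}\Big\}.$$

*Proof.* This time take

$$m=\big\lfloor\ell^{-1}\min\{n^{1/(2K+1)},\sqrt{\alpha_1}/5\}\big\rfloor .$$

If $m=0$, the claim follows from (2.3). Otherwise put $M=m^2$, $x_0=(M\ell)^{-1}$ and $\tau=M\ell^2\le\alpha_1/25$.

Let $w=(u+v)/2$ and $a=2\alpha_1(u-v)$, so that $a_j=\psi(v_j,f_j)$. The inequality $\|u-u'\|\le\|v-v'\|$ is equivalent to

$$\sum_j(a_j-a_j')(w_j-w_j')\le0. \tag{3.8}$$

Since $w=v+a/(4\alpha_1)$, the terms with $f_j=f_j'$ are nonnegative. So (3.8) localizes as in (2.6).

Apply Lemma 3.1 to $u$, and rescale $u,v,w,f,a$ on $Q$ as before. Then (3.8) holds on $Q$, with $0\le u_j\le2$, $a_j=\psi(v_j,f_j)$ and $u-v=2a/\alpha_1$. Suppose that $e(1)\le\varepsilon\tau^{-K}$ and $e(1/2)\le\varepsilon$, where $e$ now refers to $u$ and $\varepsilon=\varepsilon(K)$ is small.

Construct $f,f'$ as in Lemma 3.3, with two changes. The entries of $\zeta,\zeta'$ now have the law of $\eta_1$ conditioned on $[x_0,\infty)$, and $f_I$ is conditioned on $[1/(2\tau),1/\tau]$. The same density bounds hold, and $\mathbb P(\eta_1\le3/2)\ge1/3$ by Markov's inequality. So with probability at least $1/4$,

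$$\min_ju_j\ge24/25,\qquad u_I'\le3/4,\qquad f_I'\le3/4 .$$

On this event, $a_j\le\tau/2$ by (2.4), so $v_j,w_j\ge23/25$ for all $j$. Also $w_I'\le3/4$ and $a_I=1/(4f_I)\ge\tau/4$.

We always have $|w_j-w_j'|\le2+f_j+f_j'$. If $w_j\ge w_j'$, then $a_j-a_j'\ge-2f_j-1/(4f_j')$. If $w_j<w_j'$, then $a_j'-a_j\ge-2f_j'-1/(4f_j)$, because $a_j'<0$ implies $v_j'\ge w_j'\ge23/25$. Put

$$Y_j=2(2+\zeta_j+\zeta_j')(\zeta_j+\zeta_j'+1/\zeta_j+1/\zeta_j'),\qquad\text{so that}\quad\mathbb EY_j\le C\ell .$$

For $j\ne I$, the $j$th term of (3.8) is at least $-Y_j$. The term with $j=I$ is at least $\tau/24-Y_I$. Hence $\tau\le CM\ell$, which is false for large $n$.

It follows from Lemma 3.1 that $\mathrm{MSE}_n(u)\ge c\min\{\tau^{-K},m/n\}$. Since $\tau\le n^{2/(2K+1)}$, this is the claim. $\square$

## 4. Examples attaining the bounds

Both examples use a standard estimate for the noise. Let $D$ be the edge-vertex incidence matrix of the $k\times k$ grid graph, where $2\le k\le n$.

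**Proposition 4.1** ([9, Proposition 4]). *Every column of the pseudoinverse $D^\dagger$ has Euclidean norm at most $C\sqrt{\log k}$.*

**Lemma 4.1.** *Let $Y_i$ be independent variables on this grid with $\mathbb Ee^{sY_i}\le e^{Cs^2}$ for $|s|\le c$. With probability at least $1-n^{-2}$,*

$$|\langle Y,d\rangle|\le C\ell^{3/2}\big(\|Dd\|_1+k\|d\|_\infty\big)\qquad\text{for all }d.$$

*Proof.* As in [9], write $d=\bar d\,\mathbf 1+D^\dagger Dd$, where $\bar d$ is the mean of $d$. For a unit vector $\nu$, Chernoff's bound gives $\mathbb P(|\langle Y,\nu\rangle|>C\ell)\le n^{-5}$. Apply this to $\mathbf 1/k$ and to the at most $2k^2$ normalized columns of $D^\dagger$, and use Proposition 4.1. $\square$

### 4.1. A convex model with the optimal exponent

The lower bound suggests resolving squares of side $m$ and giving up the pixels with $f_j$ below about $m^{-2}$. We do this by clipping the force of each pixel, in the manner of Huber [8].

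Let $m=\lceil n^{1/(2K+1)}\rceil$, $\tau=m^2$ and $k=\lfloor n/m\rfloor$. Divide the image into $k\times k$ rectangular cells with sides $m$ or $m+1$. Let $\mathcal W$ be the set of images in $[1/4,1]^{n^2}$ that are constant on each cell. For a cellwise constant image $w$, let $|w|_*$ denote $\|Dw\|_1$ on the grid of cells.

For $t\in[1/4,1]$, define

$$\chi(t,f)=\min\{\psi(t,f),\tau\},\qquad b(t)=\mathbb E\chi(t,t\eta_1),\qquad\phi(t)=-\int_{1/4}^tb(s)\,ds .$$

We have $\psi(t,tx)=\kappa(x)/t$, where $\kappa(x)=1-x$ for $x\ge1/2$ and $\kappa(x)=1/(4x)$ otherwise. Hence

$$\phi''(t)=t^{-2}\,\mathbb E[\kappa(\eta_1);\ \kappa(\eta_1)<\tau t].$$

Now $\kappa(x)>1-x$ on $(0,1/2)$ and $\mathbb E(1-\eta_1)=0$, so $\mathbb E\kappa(\eta_1)\in(0,\infty]$. Monotone convergence and the boundedness of $p$ give

$$c\le\phi''\le C\ell. \tag{4.1}$$

The regularizer

$$J(v)=\min\Big\{\tau\sum_j(w_j-v_j)+\sum_j\phi(w_j)+\tau\ell^2|w|_*\ :\ w\in\mathcal W,\ 0\le v\le w\Big\}$$

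is therefore convex and lower semicontinuous, with domain $[0,1]^{n^2}$.

**Theorem 4.1.** *Let $K\ge1$ and $n\ge n_0(K)$. A minimizer $v$ of $\sum_j\rho_0(v_j/f_j)+J(v)$ is a monotone estimator with*

$$\mathrm{MSE}_n(v)\le C\,n^{-2K/(2K+1)}(\log n)^2 .$$

*If $\alpha_1$ is large enough, depending on $n$ and $K$, the same bound holds for both components of a fixed point of Algorithm 2.1 with $\rho=\rho_0$ and $S=\operatorname{prox}_{J/(2\alpha_1)}$.*

*Proof.* Monotonicity follows from Proposition 2.1. To bound the error, first minimize over $v$ for fixed $w$. If $f_j>1/(4\tau)$, then $v_j=w_j$. If $f_j<1/(4\tau)$, then $v_j$ is the unique solution of $\psi(v_j,f_j)=\tau$, and $v_j<2f_j\le w_j$. By (2.2),

$$\mathbb E\|v-w\|^2\le Cn^2\tau^{-K}. \tag{4.2}$$

The remaining problem is

$$\min_{w\in\mathcal W}\ \sum_j\big(H(w_j,f_j)+\phi(w_j)\big)+\tau\ell^2|w|_*,$$

where $H(\cdot,f)$ is convex with derivative $\chi(\cdot,f)$. By (4.1), the minimizer $w$ is unique. So $v$ is unique for almost every $f$.

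Let $\bar u\in\mathcal W$ consist of the cell averages of $u^*\in\mathcal B_n$. The discrete $L^1$ Poincaré inequality, applied to single cells and to unions of two adjacent cells, gives

$$\|\bar u-u^*\|^2\le\|\bar u-u^*\|_1\le Cmn,\qquad|\bar u|_*\le Cn/m. \tag{4.3}$$

Put $d=w-\bar u$ and $\Xi_j=\chi(\bar u_j,f_j)-b(\bar u_j)$. Comparing $w$ with $\bar u$ and using (4.1), we obtain

$$c\|d\|^2+\tau\ell^2|w|_*\le-\langle\Xi,d\rangle+\tau\ell^2|\bar u|_*. \tag{4.4}$$

On $[1/4,1]$, the function $\chi(\cdot,f)$ is $Cf$-Lipschitz and $b$ is $C\ell$-Lipschitz. Since $\mathbb E\chi(u_j^*,f_j)=b(u_j^*)$, we have $|\mathbb E\Xi_j|\le C\ell|\bar u_j-u_j^*|$. Therefore

$$|\langle\mathbb E\Xi,d\rangle|\le C\ell\sqrt{mn}\,\|d\| .$$

Next, $|\chi(\bar u_j,f_j)|\le16f_j+\min\{1/f_j,\tau\}$ and $\mathbb E\min\{1/f_j,\tau\}^2\le C\tau$. It follows that

$$\mathbb E|\Xi_j-\mathbb E\Xi_j|^r\le r!\,C^r\tau^{r-1},\qquad r=2,3,\dots$$

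Summing the exponential series gives $\mathbb E\exp(s(\Xi_j-\mathbb E\Xi_j)/\tau)\le\exp(Cs^2/\tau)$ for $|s|\le c$. A cell has at most $4\tau$ pixels, so Lemma 4.1 applies to the cell sums of $(\Xi_j-\mathbb E\Xi_j)/\tau$. With probability at least $1-n^{-2}$,

$$|\langle\Xi-\mathbb E\Xi,d\rangle|\le C\tau\ell^{3/2}\big(|w|_*+|\bar u|_*+k\big).$$

The term with $|w|_*$ is absorbed by the left side of (4.4). By (4.3), we obtain $\|d\|^2\le C\ell^2mn$ on this event. Together with (4.2) and $\|d\|_\infty\le1$, this gives

$$\mathrm{MSE}_n(v)\le C\big(\ell^2m/n+m^{-2K}+n^{-2}\big),$$

which proves the first claim.

For the second claim, the fixed points are the minimizers of the convex function

$$\sum_j\rho_0(v_j/f_j)+\alpha_1\|u-v\|^2+J(u).$$

They satisfy $0\le u_j,v_j\le1+f_j$. As $\alpha_1\to\infty$, we have $u-v\to0$, and by lower semicontinuity every accumulation point minimizes the unsplit problem. Thus both components converge to its unique minimizer for almost every $f$. For every $u^*\in\mathcal B_n$, the density of $f_j$ is at most $4^Kp$. Dominated convergence therefore gives convergence in mean square, uniformly over $\mathcal B_n$. $\square$

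### 4.2. The nonconvex model

For comparison, we adapt the argument of [9] to the original model (1.1). A fixed point now means a pair $(v,u)$ in which each component minimizes (1.1) when the other is held fixed. The descent inequality in the proof of [11, Lemma 3.2] does not use $u\le2f$. Hence every accumulation point of the LL iteration with exact subproblem solutions is such a pair.

**Theorem 4.2.** *Let $K\ge1$, $n\ge n_0(K)$, $\Omega=[1/4,1]^{n^2}$, $\alpha_1\ge\sqrt n$ and $\alpha_2=(\log n)^2$. Every measurable choice of fixed points of (1.1) satisfies*

$$\mathrm{MSE}_n(u)+\mathrm{MSE}_n(v)\le C\,n^{-1}(\log n)^2 .$$

*Proof.* With probability at least $1-Cn^{-2}$, we have $n^{-5}\le f_j\le C\ell$ for all $j$, and the estimate of Lemma 4.1 holds for $Y=f-u^*$ and $k=n$. We work on this event.

Comparing $v_j$ with $u_j$ in the first subproblem gives

$$\alpha_1(u_j-v_j)^2\le\rho_{AA}(u_j/f_j)-1\le C\ell ,$$

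so $v_j\ge1/8$. The optimality condition is

$$a_j:=2\alpha_1(u_j-v_j)=(v_j-f_j)/v_j^2 .$$

It follows that $|u_j-v_j|\le C(1+f_j)/\alpha_1$ and

$$a_j=(u_j-f_j)/u_j^2+r_j,\qquad|r_j|\le C(1+f_j)^2/\alpha_1 .$$

The second subproblem gives $\langle a,u-u^*\rangle\le\alpha_2(n-\|u\|_{TV})$. With $d_j=(u_j-u_j^*)/u_j^2$, we obtain

$$\|u-u^*\|^2\le\langle f-u^*,d\rangle+\|r\|\,\|u-u^*\|+\ell^2\big(n-\|u\|_{TV}\big).$$

Here $\|d\|_\infty\le C$ and $\|Dd\|_1\le C(\|u\|_{TV}+n)$, because $d_j$ is a Lipschitz function of $(u_j,u_j^*)\in[1/4,1]^2$. Lemma 4.1 now yields

$$\|u-u^*\|^2\le C\ell^2n+\|r\|^2 .$$

On our event, the expectations of $\|r\|^2$ and $\|u-v\|^2$ are at most $Cn^2/\alpha_1^2\le Cn$. Off the event, each pixel error is at most $1+f_j$. By the Cauchy-Schwarz inequality, this contributes at most $C/n$ to the mean squared error. $\square$

For instance, take $\alpha_1=n$ and $K=1$. The step $R$ of [11], followed by TV denoising in the box $[1/4,1]$, gives an output with error $O(n^{-1}\log^2n)$. Now change $R$ only where $u_j>2f_j$, by using $\rho_0$, so that it becomes nonexpansive. By Theorem 3.2, the error of the output is then at least $cn^{-2/3}/\log n$ for every nonexpansive denoiser with values in $[0,1]^{n^2}$.

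## 5. Conclusion

For Gamma noise with $K\ge1$ looks, consider the images fitted by convex ratio fidelities together with nonexpansive denoisers or convex regularizers, as in Proposition 2.1. Their best worst-case error on $\mathcal B_n$ is $n^{-2K/(2K+1)}$, up to logarithms. The nonconvex LL model reaches $n^{-1}$, up to logarithms, with a suitable box and parameters. Thus a convex ratio fidelity removes the constraint $u\le2f$ from the convergence proof of [11] only at a polynomial cost in the accuracy of $e^z$. We have not optimized the logarithmic factors, and we do not claim that Theorem 3.2 is sharp for every $\alpha_1$.
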